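# Skew-normal graphical models fitted to Gaussian data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A skew-normal graphical model contains the Gaussian model with the same graph. This paper determines the behaviour of maximum likelihood when the larger model, with its truncation parameter unrestricted, is fitted to $n$ independent observations from a member of the smaller one. The graph is fixed but arbitrary. Twice the log-likelihood ratio grows like $d\log\log n$, where $d$ is the size of the largest cliques, and after centring it has a Gumbel limit. With probability tending to one the estimate exists and its shape vector is supported on a largest clique. This clique is asymptotically uniform, and the shape vector, whose true value is zero, has a multivariate Cauchy limit on it. For Gaussian data from the smaller of two nested graphs, the deviance has its usual $\chi^2$ limit if and only if the two graphs have the same largest cliques.

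Key words: Cauchy distribution, clique number, graphical models, hidden truncation, likelihood ratio, skew-normal distribution

## 1. Introduction

The extended skew-normal distribution $\mathrm{SN}_k(\xi,\Omega,\alpha,\tau)$ describes a Gaussian vector observed only when a hidden Gaussian variable exceeds a threshold. Its density is

$$\phi_k(y-\xi;\Omega)\,\Phi\{\tau(1+\eta^\top\Omega\eta)^{1/2}+\eta^\top(y-\xi)\}/\Phi(\tau),\qquad \eta_i=\alpha_i/\Omega_{ii}^{1/2}.\tag{1}$$

Capitanio, Azzalini & Stanghellini (2003) built graphical models on this family. They showed that the non-zero components of $\alpha$ must lie within one clique, and proposed to fit one model for each clique and retain the best. They also cautioned that ordinary asymptotic theory need not apply to the result.

Which clique does this procedure choose, and what shape does it report, when the data are in fact Gaussian? One might expect the estimate of $\alpha$ to vanish, so that the choice of clique would be immaterial. This is not what happens.

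Fix the graph, let $d$ be the size of its largest cliques, and let $m$ be their number. Let $\Lambda_n$ be twice the log-likelihood ratio between the skew-normal model, with $\tau$ unrestricted, and the Gaussian model. For a random sample from the latter we prove that

$$\mathbb P\{\Lambda_n-t_n\le x\}\to\exp(-m\,c_d\,e^{-x/2}),\tag{2}$$

where

$$t_n=d\log\log n+(d-1)\log\log\log n,\qquad c_d=\frac{d^{(d-1)/2}}{2^{d+1/2}\,\Gamma\{(d+1)/2\}}.$$

The selected clique is asymptotically uniform among the $m$ largest ones, whatever the true correlations are, and on that clique $\hat\alpha$ has a Cauchy limit.

The closest earlier results keep $\tau$ fixed. Rotnitzky *et al.* (2000) treat singular information matrices such as that of the scalar skew-normal family. For $\tau=0$ and no graphical constraints, Amengual, Bei & Sentana (2022) show that the likelihood ratio test is asymptotically equivalent to the maximal skewness test over linear combinations, so that it has a proper limit. For the extended family, Franceschini & Loperfido (2014) study skewness tests, and Gerber & Pelgrin (2015) describe anomalies of the likelihood at the Gaussian fit. I know of no null limit for the likelihood ratio or the estimator with $\tau$ unrestricted, even when $k=1$.

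Divergence at an iterated logarithmic rate is familiar from normal mixtures. Hartigan (1985) discovered the divergence, Bickel & Chernoff (1993) analysed the score process, and Liu & Shao (2004) obtained the Gumbel limit. Their strategy of passing to the maximum of a Gaussian process is followed here. Family (1) has no mixing weight, however, and its score functions lead to a different geometry: each clique contributes a round hemisphere of its own dimension. The Cauchy law is the central projection of the uniform law on that hemisphere.

Section 2 reduces the problem to scalar projections, and section 3 approximates their log-likelihoods. Section 4 derives the limit laws and applies them to nested graphs. The general probabilistic tools are stated in the appendix.

## 2. The likelihood ratio of a graph

### 2.1. Definitions

Let $\mathcal G$ be an undirected graph on $\{1,\dots,k\}$, not necessarily decomposable. By proposition 2 of Capitanio *et al.* (2003), (1) is Markov with respect to $\mathcal G$ exactly when

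$$(\Omega^{-1})_{ij}=0\quad\text{and}\quad\alpha_i\alpha_j=0\qquad\text{for all non-adjacent } i\ne j.$$

These constraints, with $\Omega$ positive definite, define the skew-normal model. The Gaussian model is the case $\alpha=0$.

Throughout, $Y_1,\dots,Y_n$ are independent $N_k(\xi_*,\Omega_*)$ vectors, and this distribution is a fixed member of the Gaussian model. Its correlation matrix is $\bar\Omega_*$. The statistic $\Lambda_n$ is twice the difference between the suprema of the log-likelihood over the two models.

### 2.2. A factorization along one direction

The device below comes from projection pursuit (Huber, 1985). What matters here is that it respects the graph.

**Proposition 1**
*If $n>k$, then almost surely $\Lambda_n$ is the supremum, over all $\eta\neq0$ supported within a clique, of the corresponding univariate statistic computed from $\eta^\top Y_1,\dots,\eta^\top Y_n$.*

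*Proof.* Fix $\eta$ and put $t=\eta^\top y$. The matrix $\eta\eta^\top$ vanishes at non-adjacent pairs, so the Gaussian model is closed under integrable tilts by $\exp(c_1t+c_2t^2)$. These tilts preserve the conditional law given $t$, and can give $t$ any non-degenerate normal law. The Gaussian model is therefore the product of a family of conditional laws and the univariate normal family.

Multiplying by $\Phi$ of an affine function of $t$ also preserves the conditional law. Hence the skew-normal laws with direction $\eta$ form the product of the same conditional family and the univariate family (1). The conditional likelihood has a unique maximizer, since the Gaussian likelihood does, and its maximum cancels from the ratio. ∎

### 2.3. A reparametrization

Put $X_i=\Omega_*^{-1/2}(Y_i-\xi_*)$. For each clique $C$ put $U_C=\Omega_*^{1/2}\mathbb R^C$, where $\mathbb R^C$ is the coordinate subspace. Let $\theta$ range over the unit vectors of $\bigcup_C U_C$, and write $z=\theta^\top x$. The univariate densities are $e^{r(z)}\phi(z)$, where

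$$r(z)=\beta_0+\beta_1z+\beta_2z^2+\log\Phi(b-az),\qquad a\ge0,\quad b\in\mathbb R,\quad\beta_2<\tfrac12.$$

Here $\beta_0$ is a normalizing constant, $\beta=(\beta_1,\beta_2)$, and $a\theta=-\Omega_*^{1/2}\eta$.

Let $\ell=\sum_i r(\theta^\top X_i)$. Let $\ell_0(\theta,\beta)$ be its value when $a=0$, and let $\hat\beta(\theta)$ maximize $\ell_0$. Proposition 1 becomes

$$\Lambda_n=2\sup\Delta,\qquad \Delta=\ell-\ell_0(\theta,\hat\beta(\theta))\le\ell .$$

Finally, define

$$v_0=(1+2a^2)^{-1/2},\qquad v=\sqrt2\,a\,v_0\,\theta .\tag{3}$$

Then $v$ ranges over $\mathcal V=\{v\in\bigcup_CU_C:|v|<1\}$. Since $|v|^2+v_0^2=1$, the point $\tilde v=(v,v_0)$ lies on the unit hemisphere above some $U_C$.

## 3. Approximation of the log-likelihood

### 3.1. Some preliminary results

Let $P=N_k(0,I)$. Write $Pf$ for the integral of $f$, $\|f\|$ for its $L^2(P)$ norm, and $\nu(f)=\sum_i\{f(X_i)-Pf\}$. Put

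$$R=(2\log n)^{1/2},\qquad L=\log\log n,\qquad T=L^{1/3},\qquad B=\{x:|x|^2\le R^2+2kL\}.$$

Since $nP(B^c)=O(1/R)$, we may assume that every $X_i$ lies in $B$.

Inequalities are meant for large $n$. The positive constants $K$ and $c$ depend neither on $n$ nor on the parameter, and error terms are uniform over the parameters considered.

We repeatedly use the following bound, justified in the appendix. Suppose a class of functions is a union of $N$ Vapnik–Chervonenkis (VC) subgraph classes of bounded index. If its members satisfy $|f|\le F\le M$ and $\|f\|\le\sigma$, for an envelope $F$ and a constant $M$, then

$$\mathbb E\sup|\nu(f)|\le K\{\sigma(nH)^{1/2}+MH\},\qquad H=\log(e+N+\|F\|/\sigma).\tag{4}$$

We take $N=1$ except in lemma 3.

Call a parameter *central* if $b\le-4aR$, or if both $a\le T/R$ and $ab\le T$. Call it *remote* if

$$b\ge(1+a)R/10\qquad\text{and}\qquad \mu:=2ab/(1+2a^2)\ge T/10 .$$

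**Lemma 1**
*The supremum of $\ell$ over central parameters is $O_p(T^2)$. With probability tending to one, every non-central parameter with $\ell\ge0$ is remote and has $|\beta|\le1/R$.*

*Proof.* Put $s=(e^{r/2}-1)1_B$. From $Pe^r=1$ and $r\le2(e^{r/2}-1)$ we obtain

$$2Ps+\|s\|^2\le P(B^c),\qquad \ell\le2\nu(s)-n\|s\|^2+o(1).\tag{5}$$

*A crude rate.* The density $p=e^r\phi$ is log-concave. Let its maximum be $p_*$, attained at $z_*$, and put $t=\log\{p_*/p(z)\}$. Integration between $z_*$ and $z$ gives

$$1\ge p_*|z-z_*|(1-e^{-t})/t\ge p_*|z-z_*|/(1+t).$$

By the uniform law of large numbers, with probability tending to one no slab of width 1 contains more than half of the $X_i$. On this event $\sum\log p(\theta^\top X_i)\le n(1+\log p_*-p_*/4)$. We may also assume $\sum|X_i|^2\le Kn$. Then $\ell\ge0$ forces $p_*\le K$, and hence $r\le2\log n$ on $B$.

For such parameters, $f=2\log(1+s/2)$ satisfies $r/2\le f\le s$ on $B$, and $|f|\le2\log n$. By (4) and (5),

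$$0\le\ell/2\le O_p(n^{1/2}\log n)-n\|s\|^2/2 .$$

We may therefore restrict attention to $\|s\|\le n^{-1/5}$.

*Local bounds.* We have $r'''(z)=-a^3\zeta_3(b-az)$, where $\zeta_3=(\log\Phi)'''$ is positive (Sampford, 1953). Thus $r''$ is monotone. For $z_0\in\{0,R/10\}$ put

$$\epsilon^2=\int_{z_0-6}^{z_0+6}(e^{r/2}-1)^2dz\le2\|s\|^2/\phi(z_0+6).$$

Then $\epsilon\le K\|s\|$ for $z_0=0$, and $\epsilon\le n^{-1/6}$ for $z_0=R/10$.

Every subinterval of length $1/2$ contains a point where $|r|\le K\epsilon$. Second divided differences at three well separated such points give a point in $[z_0+1,z_0+6]$ where $|r''|\le K\epsilon$, and likewise one in $[z_0-6,z_0-1]$. Monotonicity bounds $r''$ between them. The mean value theorem then gives

$$\sup_{|z-z_0|\le1}(|r|+|r'|+|r''|)+\int_{z_0-1}^{z_0+1}|r'''|\,dz\le K\epsilon.\tag{6}$$

By positivity and the expansions of Mills' ratio, $\zeta_3$ lies between two constant multiples of

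$$\chi(t)=(1-t)^{-3}\quad(t\le0),\qquad \chi(t)=(1+t)^2e^{-t^2/2}\quad(t\ge0).$$

Note that $|(\log\chi)'(t)|\le3+t_+$.

*Central parameters.* For $|z|\le2R$ we have $|\log\{\chi(b-az)/\chi(b)\}|\le K+2T|z|$. In the first central case this holds because $b-az\in[3b/2,b/2]$. In the second it follows from the bound on $(\log\chi)'$.

Hence (6) at $z_0=0$ gives $|r'''(z)|\le K\|s\|e^{2T(1+|z|)}$. Taylor's formula shows that $r\to0$ uniformly on $B$, and that

$$|s(x)|\le\|s\|F(x),\qquad F(x)=e^{3T(1+|x|)}1_B(x).$$

Since $\log\|F\|\le KT^2$ and $\sup F=n^{o(1)}$, (4) yields $\sup|\nu(s)|/\|s\|=O_p(n^{1/2}T)$. By (5),

$$\ell\le\nu(s)^2/(n\|s\|^2)+o(1)=O_p(T^2).$$

*Other parameters.* If $a\le T/R$, then $ab>T$. Thus $b>R$ and $\mu>T$, and the parameter is remote.

Now let $a>T/R$, and suppose that $b\le(1+a)R/10$. For $z\in[R/10,R/10+1]$ we have $-5aR\le b-az\le R/10$, so $|r'''(z)|\ge cR^{-3}n^{-1/100}$. This contradicts (6). Therefore $b>(1+a)R/10$, and $\mu\ge\min(a,1)R/10\ge T/10$.

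For a remote parameter, $|\log\Phi(b-az)|\le Kn^{-1/100}$ on $[-1,1]$. Together with (6), this gives $|\beta|\le Kn^{-1/100}\le1/R$. ∎

### 3.2. Elimination of location and scale

Define

$$\Psi(x)=\Phi(a\theta^\top x-b),\qquad\lambda=n^{1/2}\|\Psi\|,\qquad J(\Psi)=\sum_i\log\{1-\Psi(X_i)\}+nP\Psi .$$

Monotonicity in $z$ gives $\Psi(x)^2\Phi(-|x|)\le\|\Psi\|^2$. For $\sigma\ge n^{-1/2}$, the functions with $\|\Psi\|\le\sigma$ therefore have the envelope

$$F_\sigma(x)=\min\{1,\sigma\Phi(-|x|)^{-1/2}\},\qquad\|F_\sigma\|\le KR^k\sigma.\tag{7}$$

The norm bound follows by integrating separately over $B$ and $B^c$.

**Lemma 2**
*Consider remote parameters with $|\beta|\le1/R$. With probability tending to one, $\Delta<0$ whenever $\lambda>L$. For $\lambda\le L$,*

$$\Delta\le J(\Psi)-cn|\beta-\hat\beta(\theta)|^2+o_p(1),$$

*and $\Delta=J(\Psi)+o_p(1)$ at $\beta=\hat\beta(\theta)$.*

*Proof.* Since $\phi(t)/\Phi(t)>-t$, the derivative of $\log(\Psi^2\phi)$ in $z$ is at least $(1+2a^2)(\mu-z)$. This is at least $\mu/4$ when $z\le3\mu/4$. Translation by $\mu/4$ shows that $\|\Psi1_{z\le\mu/2}\|^2\le e^{-\mu^2/16}\|\Psi\|^2$. Splitting at $z=\mu/2$ and applying Hölder's inequality, we obtain

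$$|P(h\Psi)|\le2\epsilon_n(Ph^4)^{1/4}\|\Psi\|,\qquad\epsilon_n=e^{-T^2/3200},\tag{8}$$

for every $h$. The sequence $\epsilon_n$ decreases faster than any negative power of $L$.

Let $(1+h_\beta)\phi$ be the normal density with parameter $\beta$, so that $(Ph_\beta^4)^{1/4}\le K|\beta|$. By (8),

$$\begin{aligned}\ell&=\ell_0(\theta,\beta)+\sum_i\log\{1-\Psi(X_i)\}-n\log\{1-P\Psi-P(h_\beta\Psi)\}\\&=\ell_0(\theta,\beta)+J(\Psi)+O\{\epsilon_n(n|\beta|^2+\lambda^2)\}.\end{aligned}$$

Moreover $\sup_\theta|\hat\beta(\theta)|=O_p(n^{-1/2})$, and the Hessian of $\ell_0$ is at most $-cnI$ on $|\beta|\le1/R$. This proves the statements for $\lambda\le L$. It also gives $\Delta\le J(\Psi)+K\epsilon_n\lambda^2+o_p(1)$ for all $\lambda$.

Finally, $J(\Psi)\le-\nu(\Psi+\Psi^2/2)-\lambda^2/2$. By (4), (7) and Markov's inequality, the probability that $|\nu(\Psi+\Psi^2/2)|>\lambda^2/4$ for some $\Psi$ with $2^jL\le\lambda\le2^{j+1}L$ is at most $K2^{-j}L^{-1/2}$. Summing over $j\ge0$ completes the proof. ∎

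### 3.3. Very large shape parameters

For large $a$ the truncation is almost sharp, and a normal approximation is not available. The exact mean of a likelihood ratio serves in its place.

**Lemma 3**
*Over $a>R/L^3$ and $\lambda\le L$, we have $2\sup J(\Psi)\le(d-1)L+O_p(\log L)$.*

*Proof.* If $nP\Psi\le1$ then $J\le1$, so assume $nP\Psi>1$. Write

$$\Psi=\Phi\{(y-t)/\kappa\},\qquad y=R(\theta^\top x-R),\qquad\kappa=R/a<L^3 .$$

Under the measure $nP$, the density of $y$ is $(2\pi R^2)^{-1/2}e^{-y-y^2/(2R^2)}$. Hence $\lambda\le L$ implies $t\ge-L^2$. Also $nP\Psi\le e^{-t+\kappa^2/2}$, so $t\le L^6$ and $nP\Psi\le e^{L^6}$.

Partition these parameters into $N\le R^{d-1}L^K$ cells, of diameter at most $R^{-1}L^{-20}$ in $\theta$ and at most $L^{-20}$ in $t$ and $\kappa$. Let $\Psi_*$ be the pointwise infimum of $\Psi$ over a cell.

Fix two members $(\theta,t,\kappa)$ and $(\theta',t',\kappa')$ of a cell, and put $w=(y-t-L^{-10})/\kappa$. Suppose that $x\in B$ and $w\ge-L^4$. Then $|x-R\theta|^2\le2kL-2y\le5L^7$, and so

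$$|y'-y|\le R|\theta'-\theta|\,|x-R\theta|+R^2|\theta'-\theta|^2/2\le L^{-16}.$$

It follows that $y'-t'\ge\kappa'\min(w,L^4)$, and thus $\Psi_*(x)\ge\Phi\{\min(w,L^4)\}$. Consequently, on all of $B$,

$$\Psi_*^2\ge\Phi(w)^2-2\Phi(-L^4)\Psi .$$

Translating the normal density by $L^{-10}/R$ gives $P\Phi(w)^2\ge e^{-2L^{-10}}\|\Psi\|^2-P(B^c)$. Since $0\le\Psi_*\le\Psi$,

$$n\|\Psi-\Psi_*\|^2\le n(\|\Psi\|^2-\|\Psi_*\|^2)\le3L^{-8}.$$

Put $\epsilon=L^{-2}$. The function $-\log(1-u)-\min(u,\epsilon)$ is increasing, so

$$J(\Psi)-J(\Psi_*)\le\big|\nu\{\min(\Psi,\epsilon)-\min(\Psi_*,\epsilon)\}\big|+nP\{(\Psi-\Psi_*)1_{\Psi>\epsilon}\}.$$

The last term is at most $n\|\Psi-\Psi_*\|\,\|\Psi\|/\epsilon=O(1/L)$. For the first, use (4) and (7) with $M=\epsilon$ and $H=O(L)$. It is $O_p(L^{-7/2}+L^{-1})$.

Finally,

$$\mathbb E\,e^{J(\Psi_*)}=\{(1-P\Psi_*)e^{P\Psi_*}\}^n\le1 .$$

Hence the maximum of $J(\Psi_*)$ over the cells is at most $\log N+O_p(1)$. ∎

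### 3.4. The quadratic approximation

For $|v|<1$ let

$$e_{v,\varrho}(x)=v_0^{-1/2}\exp\Big\{\frac{\varrho^2}4-\frac{(\varrho-v^\top x)^2}{4v_0^2}\Big\},\qquad e_v=e_{v,R}.$$

Completing the square shows that $e_{v,\varrho}^2\,dP$ is the law $N_k(\varrho v,I-vv^\top)$. Define

$$S_n(v)=-n^{-1/2}\nu(e_v1_B),\qquad \mathcal V_n=\{v\in\mathcal V:|v|\ge T/(10R),\ v_0\ge L^3/(2R)\}.$$

**Lemma 4**
*Consider remote parameters with $a\le R/L^3$, and put $\varrho=\sqrt2\,bv_0$.*

(i) *If $\lambda\le1$, then $J(\Psi)=O_p(L^{1/2})$.*

(ii) *If $1\le\lambda\le L$, then $v\in\mathcal V_n$, $0\le R-\varrho\le KL/R$, and*
$$J(\Psi)=\lambda S_n(v)-\lambda^2/2+o_p(1).$$

(iii) *For $v$ in a fixed compact subset of $\mathcal V\setminus\{0\}$, every $\lambda\in[1,L]$ is attained by such a parameter.*

*Proof.* We have $v_0\ge L^3/(2R)$, $\varrho\ge R/10$ and $\mu=\varrho|v|$. Under $e_{v,\varrho}^2dP$, the variable $u=b-az$ is normal, with mean $\bar u=\varrho v_0/\sqrt2\ge cL^3$ and variance $|v|^2/2$. Writing $\mathsf m(u)=\Phi(-u)/\phi(u)$,

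$$\Psi=(v_0/2\pi)^{1/2}e^{-\varrho^2/4}\,\mathsf m(u)\,e_{v,\varrho}.$$

Under the same law, $\bar u\,\mathsf m(u)-1$ has mean square $O(\bar u^{-2})$. To see this, use $|\mathsf m(u)-1/u|\le u^{-3}$ on $u\ge\bar u/2$, and $\mathsf m\le2$ on $0\le u<\bar u/2$. On $u<0$ use $\mathsf m(u)^2\le2\pi e^{u^2}$, noting that the density of $u$ is there at most $e^{-(u-\bar u)^2}$. Therefore

$$\Big\|\frac{\Psi}{\|\Psi\|}-e_{v,\varrho}\Big\|\le KL^{-3},\qquad\lambda^2=\{1+o(1)\}\frac{e^{(R^2-\varrho^2)/2}}{\pi\varrho^2v_0}.\tag{9}$$

Letting $\varrho$ run from $R/2$ to $R$ proves (iii).

By (9), $\lambda\le L$ implies $\varrho\ge R-KL/R$. Similarly, $\lambda\ge1$ implies $\varrho\le R$, and hence $v\in\mathcal V_n$. In case (ii), a Gaussian integral gives $\|e_{v,\varrho}-e_v\|\le(R-\varrho)/(2v_0)$. Thus

$$\big\|\Psi/\|\Psi\|-e_v\big\|\le KL^{-2}.\tag{10}$$

Let $\lambda\le L$. On $B$, both $\varrho-v^\top x$ and $R-v^\top x$ are at least $R(1-|v|)-KL/R\ge Rv_0^2/4$. With $\gamma=e^{-L^5}$, it follows that on $B$

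$$\Psi\le\gamma,\qquad e_v\le\min(n^{1/2}\gamma,\ R^{1/2}e^{|x|^2/4}).\tag{11}$$

The second bound holds for all $v\in\mathcal V_n$, and gives the functions $e_v1_B$ an envelope of norm at most $KR^k$. Together with (7), this ensures $H=O(L)$ in each application of (4) below.

First, (4) gives $\nu(\Psi^21_B)=o_p(1)$. Expanding the logarithm,

$$J(\Psi)=-\nu(\Psi1_B)-\lambda^2/2+o_p(1).$$

A second application gives (i). For (ii), apply (4) to $(\Psi-\|\Psi\|e_v)1_B$. By (10) and (11) we may take $\sigma=K/(n^{1/2}L)$ and $M=2L\gamma$, so the error is $O_p(L^{-1/2})$. ∎

## 4. Limit distributions

### 4.1. A Gaussian field on hemispheres

Let $W$ be the centred Gaussian process on $L^2(P)$ with covariance $P(fg)$. The field $W(e_v)$ has unit variance. Its correlation is the Hellinger affinity of two normal laws:

$$\rho(v,w)=\Big(\frac{v_0w_0}{\det\Sigma}\Big)^{1/2}\exp\Big\{-\frac{R^2}8(v-w)^\top\Sigma^{-1}(v-w)\Big\},\qquad\Sigma=I-\frac{vv^\top+ww^\top}2.\tag{12}$$

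Put $D=|\tilde v-\tilde w|$. Then

$$4\det\Sigma=(v_0+w_0)^2+D^2(1-v_0w_0)-D^4/4 .$$

This identity and the log-concavity of the determinant give

$$1\le\det\Sigma/(v_0w_0)\le1+D^2/(2v_0w_0).\tag{13}$$

The matrix $\Sigma$ is a principal block of $I-(\tilde v\tilde v^\top+\tilde w\tilde w^\top)/2$. The latter has eigenvector $\tilde v-\tilde w$, with eigenvalue $1-D^2/4$. Hence $(v-w)^\top\Sigma^{-1}(v-w)\le D^2/(1-D^2/4)$. Since also $\Sigma\le I$,

$$\rho\le e^{-R^2|v-w|^2/8}\ \text{ always},\qquad\rho\ge e^{-R^2D^2/2}\ \text{ if }D\le1\text{ and }v_0,w_0\ge1/R.\tag{14}$$

Let $h_1,h_2,\dots$ be an orthonormal basis of the centred polynomials of degree at most two.

**Lemma 5**
*The sample and $W$ can be coupled so that*

$$\sup_{\mathcal V_n}|S_n(v)-W(e_v)|=o_p(1/L),\qquad n^{-1/2}\nu(h_j)=W(h_j)+o_p(1).$$

*Moreover, uniformly on $\mathcal V_n$, $W(e_v)$ is within $o_p(1/L)$ of a field independent of the $W(h_j)$.*

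*Proof.* Under $e_v^2dP$, the variable $z$ is $N(R|v|,v_0^2)$. So the proof of (8) applies with $e_v$ in place of $\Psi$. It shows that $Pe_v$ and $P(h_je_v)$ are $O(\epsilon_n)$. Subtracting from $e_v$ its projection on the $h_j$ proves the last statement.

Let $Z\sim N_k(0,I-vv^\top)$. The event $|Rv+Z|>R$ requires $2Rv^\top Z+|Z|^2>R^2v_0^2$, and $\operatorname{var}(v^\top Z)\le v_0^2$. Hence $\|e_v1_{B^c}\|^2\le Ke^{-cL^6}$.

Choose a net in $\mathcal V_n$ of mesh $R^{-2}$ in the distance $D$, with $N\le KR^{2d}$ points. By (14), $\|e_v-e_w\|\le RD$. Replacing $v$ by a nearest net point changes $S_n$ by $O_p(L^{1/2}/R+\gamma L)$, by (4) and (11). It changes $W(e_v)$ by $O_p(L^{1/2}/R)$, by Dudley's entropy bound.

Form a vector from the values of $S_n$ on the net and the $n^{-1/2}\nu(h_j)$. It is a sum of independent centred vectors. By (11), their third absolute moments add up to at most $KN^{3/2}(\gamma+n^{-1/2})$, which is smaller than any negative power of $R$.

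With probability tending to one, Yurinskii's coupling places this vector within $3/R$ of the vector with entries $W\{e_v1_B-P(e_v1_B)\}$ and $W(h_j)$. Each entry of the first kind differs from $W(e_v)$ by a centred normal variable with standard deviation $O(\epsilon_n)$. The largest difference is therefore $O_p(\epsilon_nL^{1/2})$. ∎

For each largest clique $C$, consider the law of $v$ when $\tilde v$ is uniform on the hemisphere above $U_C$. Let $\Pi$ be the sum of these $m$ laws. Call $A\subseteq\mathcal V$ a *region* if its image on each of these hemispheres has a boundary of area zero. Put

$$M_n(A)=\sup_{A\cap\mathcal V_n}W(e_v),\qquad u_n(x)=(t_n+x)^{1/2}.$$

**Lemma 6**
*For finitely many disjoint regions $A_j$,*

$$\mathbb P\{M_n(A_j)\le u_n(x_j)\text{ for all }j\}\to\exp\Big\{-c_d\sum_j\Pi(A_j)e^{-x_j/2}\Big\}.$$

*Proof.* The unit hemisphere of dimension $d$ has area $s_d=\pi^{(d+1)/2}/\Gamma\{(d+1)/2\}$. Direct substitution gives

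$$(R/2)^d(2\pi)^{-(d+1)/2}u_n(x)^{d-1}e^{-u_n(x)^2/2}\to c_de^{-x/2}/s_d .$$

Consider a stationary field with covariance $\exp(-R^2t^\top Et/8)$, where $E$ is positive definite, on a cube $Q\subset\mathbb R^d$. By the limit theorem in the appendix, the probability that it stays below $u_n(x)$ tends to

$$\exp\{-c_de^{-x/2}\operatorname{vol}(Q)(\det E)^{1/2}/s_d\}.\tag{15}$$

*Sets of small area.* Let $A'$ be a compact subset of the closed hemisphere above any $d$-dimensional subspace of $\mathbb R^k$. Divide the hemisphere into finitely many compact pieces of diameter at most 1, each with a bi-Lipschitz coordinate map $t$. On each piece, (14) gives $\rho\ge\exp(-KR^2|t-t'|^2)$ among the points with $v_0\ge1/R$.

Cover the images of $A'$ by finitely many cubes, with total volume at most $K\operatorname{area}(A')$ plus an arbitrarily small amount. Slepian's inequality and (15) yield

$$\limsup_n\mathbb P\Big\{\sup_{\tilde v\in A',\,v_0\ge1/R}W(e_v)>u_n(x)\Big\}\le K\operatorname{area}(A')e^{-x/2}.\tag{16}$$

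In particular, subspaces of dimension less than $d$ contribute nothing. This disposes of the smaller cliques and of the intersections between cliques.

*Small cubes.* Fix $\epsilon>0$. Choose finitely many disjoint closed $d$-dimensional cubes $Q_i$, each inside some $A_j\cap U_C$ with $|C|=d$, which exhaust the regions up to area $\epsilon$. Let $v_i$ be the centre of $Q_i$. By (12) and (13), the cubes may be taken so small that, for large $n$ and $v,w\in Q_i$,

$$(1-\epsilon)q_i\le-\log\rho\le(1+\epsilon)q_i,\qquad q_i=\tfrac18R^2(v-w)^\top(I-v_iv_i^\top)^{-1}(v-w).$$

Between distinct cubes, (14) gives $0\le\rho\le\vartheta=n^{-c}$, where $c$ depends on the cubes.

Slepian's inequality now places the joint probability for the cubes between those for two other fields. The first is independent across cubes, with covariance $e^{-(1+\epsilon)q_i}$ on $Q_i$. The second is $(1-\vartheta)^{1/2}Z+\vartheta^{1/2}Z_0$, where $Z$ is independent across cubes with covariance $e^{-(1-\epsilon)q_i}$, and $Z_0$ is an independent standard normal variable. The effect of $\vartheta$ on the maxima is $o_p(1/L)$, so (15) applies to both fields.

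On $U_C$, the determinant of $(I-vv^\top)^{-1}$ is $v_0^{-2}$, and $dv/v_0$ is the area element of the hemisphere. The exponents in (15) therefore form Riemann sums for $\Pi$, up to factors $(1\pm\epsilon)^{d/2}$. Let $\epsilon$ and the mesh tend to zero, using (16) for the part not covered. ∎

### 4.2. The likelihood ratio and the estimates

Put $\Lambda_n(A)=2\sup\{\Delta:v\in A\}$.

**Proposition 2**
*For finitely many disjoint regions with $\Pi(A_j)>0$, the variables $\Lambda_n(A_j)-t_n$ converge jointly to independent variables with distribution functions $\exp\{-c_d\Pi(A_j)e^{-x/2}\}$. They are asymptotically independent of the $n^{-1/2}\nu(h_j)$. For a region with $\Pi(A)=0$, $\Lambda_n(A)-t_n\to-\infty$ in probability.*

*Proof.* Let $\Theta_n$ be the set of remote parameters with $a\le R/L^3$, $1\le\lambda\le L$ and $|\beta|\le1/R$. By lemmas 1–3 and 4(i), with probability tending to one,

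$$2\Delta\le(d-\tfrac12)L\qquad\text{outside }\Theta_n.\tag{17}$$

On the part of $\Theta_n$ with $v\in A$, lemmas 2, 4(ii) and 5 give $2\Delta\le M_n(A)_+^2+o_p(1)$. With lemma 6, this settles the case $\Pi(A)=0$.

If $\Pi(A)>0$, choose a compact region $A'\subset A\setminus\{0\}$ with $\Pi(A')>0$. Let $v$ maximize $W(e_v)$ on $A'$, and take $\lambda=S_n(v)$ and $\beta=\hat\beta(\theta)$. Lemma 4(iii) allows this choice, since $M_n(A')/(dL)^{1/2}\to1$ in probability. It gives $\Lambda_n(A)\ge M_n(A')^2-o_p(1)$.

By lemma 6, $\mathbb P\{M_n(A')\ne M_n(A)\}\to\Pi(A\setminus A')/\Pi(A)$, which can be made arbitrarily small. Hence $\Lambda_n(A)=M_n(A)^2+o_p(1)$, and lemmas 5 and 6 complete the proof. ∎

The main result now follows.

**Proposition 3 (Maximum likelihood for Gaussian data)**
*In the setting of section 2.1, the limit (2) holds, and a maximum likelihood estimate $(\hat\xi,\hat\Omega,\hat\alpha,\hat\tau)$ exists with probability tending to one. Any choice of it has the following properties.*

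(i) *For each of the $m$ largest cliques $C$, the probability that $\{i:\hat\alpha_i\ne0\}=C$ tends to $1/m$.*

(ii) *Conditionally on this event, $\hat\alpha_C$ converges in distribution to the Cauchy law on $\mathbb R^d$ with density*
$$\frac{\Gamma\{(d+1)/2\}}{\pi^{(d+1)/2}}\,\frac{\det(2\bar\Omega_{*,CC})^{1/2}}{(1+2\alpha^\top\bar\Omega_{*,CC}\,\alpha)^{(d+1)/2}}.$$

(iii) *With $\hat q=\hat\alpha^\top\bar\Omega_*\hat\alpha$,*
$$\frac{\hat\tau}{(\log n)^{1/2}}=\Big(\frac{1+2\hat q}{1+\hat q}\Big)^{1/2}+o_p(1).$$

(iv) *The pair $(\hat\xi,\hat\Omega)$ differs from the estimate in the Gaussian model by $o_p(n^{-1/2})$.*

*Proof.* Proposition 2 with $A=\mathcal V$ gives (2). By (17), the supremum may then be restricted to $\Theta_n$. This set is compact by lemma 4(ii), and $\Delta$ is continuous. The supremum is therefore attained, and the factorization in proposition 1 supplies the full estimate.

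At a maximizer, comparison with $\beta=\hat\beta(\theta)$ in lemma 2 gives $n|\beta-\hat\beta(\theta)|^2=o_p(1)$. By the same factorization, $N_k(\hat\xi,\hat\Omega)$ is the Gaussian fit tilted by the quadratic in $z$ with coefficients $\beta-\hat\beta(\theta)$. This proves (iv).

For a region $A$, proposition 2 gives

$$\mathbb P\{\Lambda_n(A)>\Lambda_n(\mathcal V\setminus A)\}\to\Pi(A)/m,$$

and ties have vanishing probability. Thus $\mathbb P(\hat v\in A)\to\Pi(A)/m$. By (3),

$$\hat\eta=-2^{-1/2}\,\Omega_*^{-1/2}\,\hat v/\hat v_0 .$$

The values of $v$ for which this vector has support exactly $C$ form a region of mass 1, which proves (i).

If $\tilde v$ is uniform on the hemisphere above $U_C$, then $t=v/v_0$ has density proportional to $(1+|t|^2)^{-(d+1)/2}$ on $U_C$. Since $|t|^2=2\eta^\top\Omega_*\eta$ and $\hat\Omega$ is consistent, (ii) follows.

Finally, let $\mu_\beta$ and $\sigma_\beta^2$ be the mean and variance of the normal law with parameter $\beta$. Normalization of (1) gives $\tau=(b-a\mu_\beta)/(1+a^2\sigma_\beta^2)^{1/2}$. At the maximizer, $\beta\to0$ and $a^2=\hat q+o_p(1)$. Lemma 4(ii) gives $b^2\sim(1+2a^2)\log n$, and (iii) follows. ∎

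By (iii), the fitted model states that a fraction $\Phi(-\hat\tau)=n^{-\hat\kappa+o_p(1)}$ of the population has been removed by selection. The random exponent $\hat\kappa=(1+2\hat q)/(2+2\hat q)$ lies between $1/2$ and 1. The fitted law thus approaches the true one because $\hat\tau$ diverges, although $\hat\alpha$ does not vanish. By (2), any test with a fixed critical value, and any criterion with a fixed penalty such as AIC, prefers this fit to the Gaussian one with probability tending to one.

### 4.3. Nested graphs

Let $\mathcal G_1$ be obtained from $\mathcal G_0$ by adding $p\ge1$ edges. Suppose that $\mathcal G_j$ has $m_j$ largest cliques, of size $d_j$. Let $D_n$ be the deviance, that is, twice the log-likelihood ratio between the two skew-normal models.

**Proposition 4**
*Suppose the observations are a random sample from a member of the Gaussian model of $\mathcal G_0$.*

(i) *If $d_1>d_0$, then $D_n/\log\log n\to d_1-d_0$ in probability.*

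(ii) *If $d_1=d_0$, then $D_n$ converges in distribution to $\chi^2_p+Z$, where $Z\ge0$ is independent of $\chi_p^2$ and*
$$\mathbb P(Z>x)=\frac{m_1-m_0}{m_1-m_0+m_0e^{x/2}},\qquad x\ge0 .$$

*In particular, the limit is $\chi^2_p$ if and only if the two graphs have the same largest cliques.*

*Proof.* The deviance $D_n$ equals the Gaussian deviance plus $\Lambda_n(\mathcal G_1)-\Lambda_n(\mathcal G_0)$. Up to $o_p(1)$, the Gaussian deviance is a quadratic form in the $n^{-1/2}\nu(h_j)$, with limit $\chi_p^2$. Part (i) follows by applying (2) to each graph.

For (ii), apply proposition 2 to $\mathcal G_1$. Use the region formed by the values of $v$ available under $\mathcal G_0$, and its complement. Their masses are $m_0$ and $m_1-m_0$. If $m_1=m_0$, the difference of the two statistics vanishes with probability tending to one. Otherwise it converges, independently of the Gaussian deviance, to the positive part of a difference of independent Gumbel variables. This has the stated tail. ∎

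As an example, take the path $1-2-3-4-5$, for which $d=2$ and $m=4$. If the edge $\{1,5\}$ is added, the limit of the deviance is $\chi_1^2$ plus a term which is positive with probability $1/5$. If the edge $\{1,3\}$ is added instead, the deviance diverges like $\log\log n$. In both cases the added edge is absent from the true distribution.

These statements concern Gaussian data only, and do not cover a true $\alpha\ne0$. Since they involve iterated logarithms, no claim is made about their numerical accuracy at ordinary sample sizes.

## Appendix

### The maximal inequality

Suppose a pointwise measurable class has envelope $F\le M$, and its members satisfy $\|f\|\le\sigma\le\|F\|$. Suppose also that, for every finitely supported probability $Q$ and $0<\epsilon\le1$, its $L^2(Q)$ covering number at radius $\epsilon\|F\|_{L^2(Q)}$ is at most $(A/\epsilon)^V$, with $A\ge e$ and $V\ge1$. Corollary 5.1 of Chernozhukov, Chetverikov & Kato (2014) gives

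$$\mathbb E\sup|\nu(f)|\le K\{\sigma(nH')^{1/2}+MH'\},\qquad H'=V\log(A\|F\|/\sigma).$$

For a union of $N$ VC subgraph classes of bounded index, one may take $V\le K$ and $A\le KN$. This yields (4), after replacing $\sigma$ by $\|F\|$ if the latter is smaller.

Each class used above is contained in a family given by one formula with finitely many real parameters, where normalizing constants and quantities depending on $n$ count as parameters. The formulae involve only arithmetic operations, inequalities, $\exp$, $\log$ and $\Phi$. Such families are definable in an o-minimal structure (Wilkie, 1999). They are therefore VC subgraph classes (Laskowski, 1992), with index independent of $n$. In lemma 3 a fixed function is subtracted within each cell, which preserves the index. Continuity in the parameters gives pointwise measurability.

### Yurinskii's coupling

Let $S$ be a sum of independent centred vectors in $\mathbb R^N$, whose third absolute moments add up to $m_3$. For $\epsilon>0$ put $q=Nm_3/\epsilon^3$. On a suitable probability space there is a centred Gaussian vector $S'$, with the same covariance as $S$, such that

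$$\mathbb P(|S-S'|>3\epsilon)\le Kq(1+|\log q|/N),$$

where $K$ is universal (Pollard, 2002, ch. 10, th. 10).

### Maxima of Gaussian fields

Slepian's inequality is used in the following form. For centred Gaussian fields of unit variance, increasing all correlations cannot decrease the probability of remaining below prescribed levels, which may vary from point to point.

Let $Z$ be a centred stationary Gaussian field on $\mathbb R^d$ with covariance $\exp(-t^\top Et/2)$, where $E$ is positive definite, and let $Q$ be a cube. Suppose that $s,u\to\infty$ with

$$s^d(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2}\to\kappa\in(0,\infty).$$

Then

$$\mathbb P\Big(\sup_{sQ}Z\le u\Big)\to\exp\{-\kappa\operatorname{vol}(Q)(\det E)^{1/2}\};$$

see Adler (1981, ch. 6) and Piterbarg (1996, sect. 14). Formula (15) is the case $s=R/2$.
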